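# Energy Discrepancy on Manifolds Learns the Square Root of the Data Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy trains an energy-based model without scores or Markov chains, by comparing each data point with $M$ noisy copies. On manifold data it is known to produce a canyon-shaped energy. We ask which distribution lies at the bottom of the canyon. We minimise the $w$-stabilised loss over all $L$-Lipschitz energies and identify the limit of the model as $L\to\infty$. In codimension $k$, with the usual choice $w=1$, a non-uniform density $p$ is recovered if and only if $M/L^k\to\infty$. For fixed $M$ the model learns a different density, which approaches the normalised square root of $p$ at rate $2^{-k}$. The square root persists for noisy data and walls of finite steepness. On a union of two manifolds of different dimension, the lower-dimensional one loses all its mass. Finally, we show that exactly one smooth convex pairwise loss, that of minimum probability flow, is consistent in every codimension.

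## 1 Introduction

An energy-based model (EBM) is a density proportional to $\exp(-U)$. Its normalising constant is usually intractable, so training relies on Markov chains or on derivatives of $U$. Schröder et al. (2023) introduced energy discrepancy (ED), which needs neither. Their practical loss compares the energy of a data point with the energies of $M$ perturbed points, and is stabilised by a parameter $w$.

Their guarantees assume a positive Lebesgue density. On images they observe that the learned energy is low on the data and rises steeply away from it. They attribute this to the manifold hypothesis and name it as the method's limitation.

Steep walls need not be an error, since any EBM close to a singular distribution must have them. What matters is the floor of the canyon, which decides how samples are distributed along the manifold. We therefore ask: *which density along the manifold does the stabilised loss select?* Existing theory for likelihood and score-based methods shows that a model can find the manifold and still carry an arbitrary density on it (Loaiza-Ganem et al., 2022; Li et al., 2025). Those results do not identify the density chosen by a minimiser of limited steepness.

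We identify it for energy discrepancy, and prove four things. 1) The model converges to the solution of an explicit balance equation, and there is a sharp threshold on $M$ for this solution to be the data. 2) In high codimension the solution is a power $p^\beta$. The exponent is $1/2$ for every fixed $w$, and changes only when $w$ is exponentially small. 3) Components of lower dimension are dropped. 4) Among smooth convex pairwise losses, only minimum probability flow is free of bias in all codimensions.

## 2 Training of Energy-Based Models on Manifolds

Let $\gamma_t$ be the density of $\mathcal N(0,t\mathbf I)$. Draw $x\sim p_{\rm data}$, and set $y=x+\sqrt t\,\xi$ and $x_j=y+\sqrt t\,\xi_j$ with independent standard Gaussians $\xi,\xi_1,\dots,\xi_M$. For $w>0$, the population version of the stabilised loss is

$$\mathcal L_{t,M,w}(U)=\mathbb E\log\Big(\frac wM+\frac1M\sum_{j=1}^M e^{U(x)-U(x_j)}\Big).\tag{1}$$

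By $M=\infty$ we mean the exact discrepancy $\mathbb E\,U(x)+\mathbb E\log(\gamma_t*e^{-U})(y)$.

For $w=1$, the loss (1) is, up to a constant, the cross-entropy for finding the data point among $x,x_1,\dots,x_M$. If the data have a positive Lebesgue density, it is therefore minimised by the true energy for every $M$, as in ranking noise-contrastive estimation (Ma and Collins, 2018). We study singular data.

**Assumption 1.** $\mathcal M\subset\mathbb R^d$ is a compact smooth submanifold without boundary, of codimension $k\ge1$. It may be disconnected or finite. The data have a positive Lipschitz density $p$ with respect to its volume measure $dz$.

On such data (1) has no unconstrained minimiser, since raising the energy off $\mathcal M$ always lowers the loss. We limit the steepness, as spectral normalisation does in practice (Du and Mordatch, 2019), and impose nothing else. Let $U_L$ be any minimiser among **all** $L$-Lipschitz functions on $\mathbb R^d$, and let $P_L\propto e^{-U_L}dx$ be the learned model. Appendix A.1 shows that both exist.

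## 3 The Density at the Bottom of the Canyon

We begin with a heuristic. Near $\mathcal M$, the minimiser should look like $V(z)+s$, where $z$ is the nearest point of $\mathcal M$ and $s$ is $L$ times the distance to it. Data points have $s=0$. The volume at height $s$ is $\varepsilon_L\,dz\,\nu_k(ds)$, where

$$\varepsilon_L=\int_{\mathbb R^k}e^{-L|n|}dn\ \propto\ L^{-k},\qquad \nu_k(ds)=\frac{s^{k-1}}{(k-1)!}\,ds\quad(s>0).$$

For fixed $M$, two negative samples rarely land in the canyon together. A data point at $z$ then pushes on the floor at $z'$ with a force proportional to $G_k(V(z)-V(z')-\log w)$, where

$$G_k(v)=\int\frac{\nu_k(ds)}{1+e^{s-v}}$$

is a Fermi–Dirac integral. For large $k$ it is dominated by heights $s\approx k$, where the logistic function is an exponential. Equilibrium then reads $p(z)e^{V(z)-V(z')}=p(z')e^{V(z')-V(z)}$, which gives $e^{-V}\propto\sqrt p$.

### 3.1 The limit of the learned model

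To let $M$ grow with $L$, we also account for the other negative samples in the canyon. Put

$$a(u,u',S)=\frac{e^{-u'}}{we^{-u}+e^{-u'}+S}.$$

**Definition 1 (Balanced floor).** Let $\lambda\in[0,\infty)$ and $V\in C(\mathcal M)$. Let $S_V(y)$ be the sum of $e^{-V(z)-s}$ over the points $(z,s)$ of a Poisson process with intensity $\lambda\gamma_t(y-z)\,dz\,\nu_k(ds)$. The *flux* from $z$ to $z'$ is

$$\Phi_V(z,z')=p(z)\iint\gamma_t(y-z)\gamma_t(y-z')\,\mathbb E\,a\big(V(z),V(z')+s,S_V(y)\big)\,\nu_k(ds)\,dy.$$

Write $\mathrm{Out}(z)=\int\Phi_V(z,z')dz'$ and $\mathrm{In}(z)=\int\Phi_V(z',z)dz'$. We call $V$ *balanced* if $\mathrm{Out}=\mathrm{In}$ on $\mathcal M$.

For $\lambda=0$ the flux is

$$\Phi_V(z,z')=p(z)\,\gamma_{2t}(z-z')\,G_k\big(V(z)-V(z')-\log w\big).\tag{2}$$

**Theorem 1.** *Under Assumption 1, fix $t,w>0$. Let $L\to\infty$, with $M\in\mathbb N\cup\{\infty\}$ depending on $L$ so that $M\varepsilon_L\to\lambda\in[0,\infty]$.*

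1. *If $\lambda=\infty$, then $P_L\to p_{\rm data}$ weakly.*
2. *If $\lambda<\infty$, there is a balanced Lipschitz function $V$, unique up to a constant, and $P_L$ converges weakly to the distribution proportional to $e^{-V}dz$.*
3. *If $\lambda<\infty$, $w\ge1$ and $p$ is not constant, this limit is not $p_{\rm data}$.*

Passing to subsequences gives the threshold: for $w\geq 1$ and non-constant $p$, the data are recovered **if and only if $M/L^k\to\infty$**. Below the threshold, additional samples have no effect on the limit, since every $M=o(L^k)$ gives the same limit as $M=1$. The proof is in Appendices A.1–A.3.

### 3.2 The square root and the role of $w$

Write $\operatorname{osc}H=\max H-\min H$.

**Theorem 2.** *Take a sequence of data distributions satisfying Assumption 1 with $k\to\infty$, along which $\operatorname{diam}(\mathcal M)^2/t$ and $\max p/\min p$ stay bounded. Let $k^{-1}\log(1/w)\to\kappa\in\mathbb R$, and let $q_k$ be the limiting density in Theorem 1 for $\lambda=0$. Then*

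$$\operatorname{osc}\,\log\frac{q_k}{p^{\beta}}\to0,\qquad \beta=\frac{\max(1,\kappa)}2.$$

*For fixed $w$ we have $\beta=1/2$, and the oscillation is $O(2^{-k})$.*

Schröder et al. found that smaller $w$ gives steeper energies. Theorem 2 shows that on manifolds this effect has a phase transition. The exponent stays at $1/2$ until $w$ falls to about $e^{-k}$, and reaches the correct value at $w=e^{-2k}$. It depends neither on $t$ nor on the shape of $\mathcal M$.

### 3.3 Noisy data and walls of finite steepness

The square root does not require exactly singular data, conical walls or the limit $L\to\infty$. We show this on $\mathbb T^m\times\mathbb R^k$, where $\mathbb T^m$ is a flat torus and the perturbations are wrapped around it.

**Theorem 3.** *Let $p_{\rm data}=p\otimes\mathcal N(0,\sigma^2\mathbf I_k)$, with $p$ positive and Lipschitz on $\mathbb T^m$. Minimise (1) over the energies $V(z)+|n|^2/(2\tau^2)$ with $V$ continuous. Fix $p,\sigma,\tau,t,w$, and let $k\to\infty$ with $\log M=o(k)$. Minimisers $V_k$ exist and satisfy*

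$$\operatorname{osc}(V_k+\beta\log p)\to0,\qquad\beta=\max\Big(\frac12,\frac{\sigma^2}{\tau^2}\Big).$$

Exact ED splits into a tangential and a normal term here, and returns $p$ for every $\tau$. The sampled loss does not split, so an error in the normal directions tempers the density along the manifold. A canyon only $\sqrt2$ times wider than the noise already gives the full square root. Theorems 2 and 3 are proved in Appendix A.4.

### 3.4 Components of different dimension

One motivation for ED is that it resolves mixture weights. Image classes appear to have different intrinsic dimensions (Brown et al., 2023), and in that situation the sampled loss loses this property.

**Theorem 4.** *Let $p_{\rm data}$ be a mixture, with positive weights, of two distributions satisfying Assumption 1 on disjoint manifolds $\mathcal M_1,\mathcal M_2$ of codimensions $k_1<k_2$. For fixed $t,w$ and fixed $M<\infty$,*

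$$P_L\big\{x:\operatorname{dist}(x,\mathcal M_2)\le\operatorname{dist}(x,\mathcal M_1)\big\}=O\big((\log L)^{-k_2}\big).$$

*For $M=\infty$, in contrast, $P_L\to p_{\rm data}$ weakly.*

The lower-dimensional component thus disappears however much of the data it carries. The proof is in Appendix A.5.

## 4 Training with a Consistent Loss

Theorem 2 gives two corrections for large $k$. One is to train with $w=e^{-2k}$. The other is to keep $w=1$ and sample from $e^{-2U_L}$, whose normalisation converges to that of $e^{-2V}dz$ (Appendix A.3). Both are approximate at finite $k$, and $k$ is usually unknown. We therefore look for a loss that is exact in every codimension.

A *pairwise loss* is $\mathbb E f(U(x)-U(x_1))$, where $f\in C^2(\mathbb R)$ and $f',f''>0$. We require $f'(u)\le Ce^{cu}$ for $u\le0$ and $f'(u)\le Ce^{Cu}$ for $u\ge0$, with some $c,C>0$. The loss (1) with $M=1$ is an example. Define $P_L$ as before, and call $f$ *consistent in codimension $k$* if $P_L\to p_{\rm data}$ for all data of codimension $k$ that satisfy Assumption 1.

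**Theorem 5.** *The pairwise loss*

$$\mathbb E\exp\Big(\tfrac12\big(U(x)-U(x_1)\big)\Big)\tag{3}$$

*is consistent in every codimension. Conversely, a pairwise loss that is consistent in two consecutive codimensions has $f(u)=c_1e^{u/2}+c_2$ for constants $c_1>0$ and $c_2$.*

The loss (3) is minimum probability flow (Sohl-Dickstein et al., 2011) with Gaussian connectivity. It uses the same negative samples as ED and needs no knowledge of $\mathcal M$ or $k$. The proof, in Appendix A.6, shows that each normal direction integrates $f'$ once, and that only this exponential retains detailed balance under integration.

## 5 A Worked Example

Place weights $0.2$ and $0.8$ on two points of $\mathbb R^k$, with $w=1$ and any fixed $M$. By (2), the learned weight of the lighter point is $1/(1+e^u)$, where $G_k(u)=4G_k(-u)$. It depends neither on $t$ nor on the distance between the points.

| | Data | $k=1$ | $k=2$ | $k\to\infty$ | Loss (3), any $k$ |
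|---|---|---|---|---|---|
| Weight | $0.20$ | $0.28$ | $0.30$ | $1/3$ | $0.20$ |

Most of the bias is already present in codimension two.

## 6 Related Work

**Training energy-based models.** The loss (1), the canyon observation and a consistency result as $M\to\infty$ for a fixed energy are due to Schröder et al. (2023). Theorem 1 shows that this limit does not commute with the steepening of the energy. For $w=M=1$, the loss is conditional noise-contrastive estimation (Ceylan and Gutmann, 2018), so our results cover that method too. The consistency theory for these and related losses (Ma and Collins, 2018; Ryu et al., 2024; Yu et al., 2026) concerns models that can represent the data density. Olmin et al. (2024) interpret the gradients of such losses through Markov kernels, a view that underlies our use of fluxes.

**Related loss functions.** That the exponential loss estimates half the log-odds is familiar from boosting (Friedman et al., 2000). Here it is the codimension that turns a logistic loss into an exponential one. The symmetry $g(u)=e^ug(-u)$ used for Theorem 5 is the local balance condition of Zanella (2020). Shetty et al. (2026) relate ED to minimum probability flow by replacing the contrastive potential with the energy. Our contribution concerning (3) is its consistency on manifolds and its uniqueness.

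**Generative modelling for manifold-valued data.** The closest results are the manifold overfitting theorem of Loaiza-Ganem et al. (2022) and the separation of scales of Li et al. (2025). Both construct approximations that converge to an arbitrary density on the manifold. We determine the limit of the actual minimisers. EMMA (2026) analyses a different energy-matching objective under a similar manifold assumption.

**Techniques.** We use the Lipschitz extension of McShane (1934). Testing a minimiser where it touches a solution of the limit equation is an idea from the theory of monotone schemes (Barles and Souganidis, 1991).

## 7 Discussion and Outlook

On manifold data, the sampled energy discrepancy finds the support but puts a systematically wrong density on it. Exact ED has no such bias. The bias disappears only with more than order $L^k$ negative samples per data point, or with a change of loss.

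**Limitations:** Our results concern global minimisers of population losses, and we report no experiments. The Lipschitz class is a model of limited capacity, not a description of a particular network. In Theorem 2 the limit in $L$ precedes the limit in $k$, and the constants depend on $\operatorname{diam}(\mathcal M)^2/t$. The loss (3) removes the bias, but a negative sample still lands in the canyon only with probability of order $L^{-k}$. Theorem 5 makes no claim about mixtures of different dimensions.

**Outlook:** It remains open whether some loss with boundedly many negative samples is consistent on such mixtures. It would also be useful to know whether the square root appears along the training trajectory of an unconstrained network.

## Appendix A: Proofs and Derivations

Let $r(x)=\operatorname{dist}(x,\mathcal M)$ and $s(x)=Lr(x)$, and let $\pi x$ be a nearest point of $\mathcal M$. Positive constants $c,C$ do not depend on $L$ and may change between occurrences. Sections A.1–A.3 also prove Theorem 1(2) for pairwise losses, under the convention $M=1$, $\lambda=0$ and $a(u,u',S)=f'(u-u')$. For both kinds of loss, $a$ increases in $u$ and is non-increasing in $u'$ and $S$.

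### A.1 Minimisers are canyons

For $V\in C(\mathcal M)$ put $V^L(x)=\min_{z\in\mathcal M}[V(z)+L|x-z|]$.

Each loss is invariant under adding constants. By dominated convergence, it is continuous under locally uniform convergence of $L$-Lipschitz functions. Minimisers therefore exist by the Arzelà–Ascoli theorem.

Every $L$-Lipschitz $U$ satisfies $U\le(U|_{\mathcal M})^L$, with equality on $\mathcal M$. The loss strictly decreases in the energies of the negative samples, whose law has full support. Hence

$$U_L=(U_L|_{\mathcal M})^L\ \ge\ \min_{\mathcal M}U_L+s,\tag{4}$$

and $e^{-U_L}$ is integrable.

Write $U=U_L$ and $a_j=a\big(U(x),U(x_j),\sum_{i\ne j}e^{-U(x_i)}\big)$. If $W$ is $L$-Lipschitz and $\delta=(W-U)_+$, then $U+\epsilon\delta$ is $L$-Lipschitz for $0\le\epsilon\le1$. Differentiating the loss at $\epsilon=0$ and using the exchangeability of the $x_j$ gives

$$\mathbb E[a_1\delta(x)]\ \ge\ \mathbb E[a_1\delta(x_1)].\tag{5}$$

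For $M=\infty$, the same holds with the weight $e^{-U(x_1)}/(\gamma_t*e^{-U})(y)$, which plays the role of $Ma_1$.

**Lemma 1.** *Let $V$ be $A$-Lipschitz on $\mathcal M$ and let $L\ge4A$.*

1. *$V(\pi x)+(1-2A/L)s(x)\le V^L(x)\le V(\pi x)+s(x)$.*
2. *For $R\le cL$, the image of Lebesgue measure on $\{s\le R\}$ under $(\pi,s)$ has density $1+O(R/L)$ with respect to $\varepsilon_L\,dz\,\nu_k(ds)$.*
3. *For each $b>0$, $\sup_{L\ge1}\varepsilon_L^{-1}\int_{s>R}e^{-bs}dx\to0$ as $R\to\infty$.*

*In particular, $\varepsilon_L^{-1}e^{-V^L}dx\to e^{-V}dz$ weakly.*

*Proof.* For the upper bound in part 1, take $z=\pi x$. For the lower bound, every $z\in\mathcal M$ satisfies

$$V(z)+L|x-z|\ge V(\pi x)-A(|x-z|+r)+L|x-z|\ge V(\pi x)+(L-2A)r.$$

Part 2 holds because normal coordinates in a tubular neighbourhood have Jacobian $1+O(r)$. Part 3 follows from $\operatorname{vol}\{r\le\rho\}\le C(\rho^k+\rho^d)$. ∎

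### A.2 Existence of a balanced floor

**Lemma 2.** *A balanced Lipschitz function exists.*

*Proof.* Let $N(z,v;V)$ be $\mathrm{Out}(z)-\mathrm{In}(z)$, with the value $V(z)$ in the first two arguments of $a$ replaced by $v$. We use three properties.

(i) For $|v|,\|V\|_\infty\le R$, the function $N$ is uniformly Lipschitz in $z$, uniformly continuous in $(v,V)$, and increasing in $v$ at rate at least $c(R)$.

(ii) $\Phi_V(z,z')\le Ce^{-c(V(z')-V(z))}$ if $V(z')\ge V(z)$.

(iii) $\Phi_V(z,z')\ge c(B)$ if $V(z')\le\min V+B$.

For (i), the variable $z$ enters only through $p(z)\,$ and $\gamma_t(y-z)$. Changing $V$ by at most $\epsilon$ changes $S_V$ by a factor between $e^{-\epsilon}$ and $e^{\epsilon}$. The derivatives $\partial_ua$ and $-\partial_{u'}a$ are positive and continuous.

The constants in (ii) and (iii) do not depend on $V$. Property (ii) follows from $a\le e^{u-u'}/w$. For (iii), the flux is invariant under adding constants, so let $\min V=0$. Then $a\ge e^{-B-s}/(w+1+S_V)$ and $\mathbb ES_V(y)\le C$, and Jensen's inequality applies. For pairwise losses, all three properties follow directly from the assumptions on $f$.

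Let $(\mathcal TV)(z)$ be the $v\in[-R,R]$ that minimises $|N(z,v;V)|$. By (i), $\mathcal T$ maps the ball $\{\|V\|_\infty\le R\}$ continuously into a compact subset consisting of Lipschitz functions. Schauder's theorem gives a fixed point $V$. Its net flux $N(z)$ vanishes where $|V|<R$, is non-positive where $V=R$, and is non-negative where $V=-R$. Also $\int N\,dz=0$. Thus $V$ is balanced unless it attains both $-R$ and $R$.

Suppose it does. At a minimum point, (ii) and (iii) give

$$c\le\mathrm{In}\le\mathrm{Out}\le C\int e^{-c(V+R)}dz.$$

So $\{V\le-R+B\}$ has volume at least $c$, with $B$ and $c$ independent of $R$. At a maximum point, the flux into this set gives

$$c\le\mathrm{Out}\le\mathrm{In}\le C\int e^{-c(R-V)}dz.$$

So $\{V\ge R-B'\}$ has volume at least $c$, with constants again independent of $R$. Since $VN\le0$,

$$0\ge\int VN\,dz=\iint\big(V(z)-V(z')\big)\Phi_V(z,z')\,dz\,dz'\ge c(2R-B-B')-C,$$

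where (ii) bounds the negative part of the integrand. This is impossible for large $R$. ∎

### A.3 Proof of Theorem 1

Fix a Lipschitz $V$ and put $W=V^L$ and $h=U-W$. Normalise $U=U_L$ so that $\min_{\mathcal M}h=0$. By (4) and Lemma 1,

$$0\le h(x)\le h(\pi x)+2As(x)/L\qquad\text{on }\mathbb R^d.\tag{6}$$

We will raise $U$ slightly where it touches $W$. The contact set may be very small, so the height has to be chosen with care.

**Lemma 3.** *There are $\eta=\eta_L\to0$ such that $\delta=(\eta-h)_+$ and $\delta^-=(\eta-L^{-1/2}-h)_+$ satisfy*

$$I:=\int_{\mathcal M}\delta^-dz>0,\qquad\int_{\mathcal M}\delta\,dz=(1+o(1))I.$$

*For fixed $R$ and large $L$, we have $\delta(x)\ge\delta^-(\pi x)$ on $\{s\le R\}$.*

*Proof.* Let $I_j=\int_{\mathcal M}(jL^{-1/2}-h)_+dz$ and $J=\lfloor L^{1/4}\rfloor$. The function $h$ is $2L$-Lipschitz and vanishes at a point of $\mathcal M$, so $I_1\ge cL^{-C}$. Also $I_{J+1}\le C$. Some $1\le j\le J$ therefore has $I_{j+1}/I_j\le(CL^C)^{1/J}=1+o(1)$. Take $\eta=(j+1)L^{-1/2}$. The last claim follows from (6). ∎

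Since $\delta=(W+\eta-U)_+$, inequality (5) applies. Let $\mu_L=\delta^-dz/I$, a probability measure on $\mathcal M$. Note that $U\le W+\eta$ wherever $\delta>0$.

**The case $\lambda<\infty$.** Take $V$ balanced, and let $S^W=\sum_{j\ge2}e^{-W(x_j)}$. Given $y$, its Laplace transform at $\zeta\geq 0$ is

$$\Big(1-\int\gamma_t(y-x')\big(1-e^{-\zeta e^{-W(x')}}\big)dx'\Big)^{M-1}.$$

By Lemma 1 this converges to the Laplace transform of $S_V(y)$. Consequently

$$\alpha_L(z,x';u,u'):=\int\gamma_t(y-z)\gamma_t(y-x')\,\mathbb E[a(u,u',S^W)\mid y]\,dy$$

converges to the same expression $\alpha$ formed with $S_V(y)$. The $\alpha_L$ are locally equicontinuous, so the convergence is locally uniform. They also satisfy $\alpha_L\le Ce^{-c(u'-u)}$ for $u'\ge u$, so Lemma 1(3) controls large heights.

Consider the left side of (5). For the loss (1),

$$\sum_ja_j=\frac{T}{we^{-U(x)}+T},\qquad T=\sum_je^{-U(x_j)}.$$

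Where $\delta(x)>0$, this can only increase when we replace $U(x)$ by $V(x)+\eta$ and every $U(x_j)$ by $W(x_j)$. The same is true of $a_1$ for a pairwise loss. Exchangeability and Lemmas 1 and 3 give

$$\begin{aligned}\mathbb E[a_1\delta(x)]&\le\int_{\mathcal M}p(z)\delta(z)\int\alpha_L\big(z,x';V(z)+\eta,W(x')\big)\,dx'\,dz\\&=\varepsilon_LI\Big(\int\mathrm{Out}\,d\mu_L+o(1)\Big).\end{aligned}$$

For the right side, put $\bar h=\min(h,1)$ and fix $R\ge1$. We use $U(x)\ge V(x)+\bar h(x)$, $U(x_j)\ge W(x_j)$ for $j\ge2$, and $U(x_1)\le W(x_1)+\eta$ where $\delta(x_1)>0$. This yields

$$\begin{aligned}\mathbb E[a_1\delta(x_1)]&\ge\int_{s(x')\le R}\delta^-(\pi x')\int_{\mathcal M}p(z)\,\alpha_L\big(z,x';V(z)+\bar h(z),W(x')+\eta\big)\,dz\,dx'\\&\ge\varepsilon_LI\Big(\int\mathrm{In}\,d\mu_L+c\int_{\mathcal M}\bar h\,dz-e_R-o(1)\Big).\end{aligned}$$

Here $e_R$ bounds the contribution of heights $s>R$ to $\mathrm{In}$, and $e_R\to0$ as $R\to\infty$. The term $c\int\bar h$ comes from the heights $s\le1$, where $\partial_u\alpha\ge c$ by compactness. In particular, $c$ does not depend on $R$.

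Since $\mathrm{Out}=\mathrm{In}$, inequality (5) gives $\limsup c\int\bar h\,dz\le e_R$ for every $R$. Hence $\int\bar h\,dz\to0$. By (6),

$$0\le e^{-W}-e^{-U}\le e^{-W}\big(\bar h\circ\pi+2As/L\big),$$

and by Lemma 1 the right side has integral $o(\varepsilon_L)$. Thus $\varepsilon_L^{-1}e^{-U}dx\to e^{-V}dz$ weakly. This holds for every balanced Lipschitz $V$, so $V$ is unique up to a constant, and part 2 follows. The same estimate for $e^{-2W}-e^{-2U}$ gives the limit of $e^{-2U_L}$ stated in Section 4.

**The case $\lambda=\infty$.** Take $V=-\log p$. Since $U\ge W$, every subsequence has a further subsequence along which $\varepsilon_L^{-1}e^{-U}dx$ converges weakly to a measure $Q\le p_{\rm data}$, and $\mu_L$ converges weakly to some $\mu$.

We have $\sum_ja_j\le1$ and $e^{-U}\le C$. Jensen's inequality in $x_2,\dots,x_M$ then gives

$$M\,\mathbb E[a_1\delta(x)]\le\int p\,\delta\,dz,\qquad M\,\mathbb E[a_1\mid x,y,x_1]\ge\frac{e^{-U(x_1)}}{C/M+(\gamma_t*e^{-U})(y)}.$$

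Insert these bounds into (5) and divide by $I$. On $\{s\le R\}$ use $e^{-U}\delta\ge e^{-W-\eta}\,\delta^-\circ\pi$. Since $M\varepsilon_L\to\infty$, Lemma 1 and Fatou's lemma, followed by $R\to\infty$, give

$$\int p\,d\mu\ \ge\ \int\frac{(\gamma_t*p_{\rm data})(y)}{(\gamma_t*Q)(y)}\Big(\int\gamma_t(y-z)p(z)\,\mu(dz)\Big)dy.$$

The bracket is positive and integrates to $\int p\,d\mu$. The ratio is at least one, so it equals one almost everywhere. Hence $Q=p_{\rm data}$, which proves part 1.

**Inconsistency.** If the limit in part 2 were $p_{\rm data}$, then $V=-\log p$ would be balanced. For this $V$,

$$\Phi_V(z,z')=p(z)p(z')\iint\gamma_t(y-z)\gamma_t(y-z')\,\mathbb E\,\frac{e^{-s}}{wp(z)+e^{-s}p(z')+S_V(y)}\,\nu_k(ds)\,dy.$$

Let $z$ maximise $p$. Exchanging $z$ and $z'$ lowers the denominator by $(w-e^{-s})(p(z)-p(z'))$. For $w\ge1$ and $s>0$ this is non-negative, and it is positive wherever $p(z')<p(z)$. If $p$ is not constant, then $\mathrm{Out}(z)<\mathrm{In}(z)$. This proves part 3. ∎

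### A.4 Proofs of Theorems 2 and 3

Both proofs show that the flux is approximately proportional to $p(z)K(z,z')e^{\theta(V(z)-V(z'))}$ for a symmetric kernel $K$. Writing $V=V_0+H$ with $V_0=-\frac1{2\theta}\log p$, the net flux of this expression is

$$N_\infty(z;H)=\int 2K(z,z')\sqrt{p(z)p(z')}\,\sinh\big(\theta(H(z)-H(z'))\big)\,dz'.$$

**Lemma 4.** *Normalise $dz$ to have mass one, and suppose $\theta>0$ and $K,p\ge A^{-1}$. Let $N(z;V)$ be invariant under adding constants to $V$, and assume the following.*

1. *If $V\ge V'$ and $V(z)=V'(z)$, then $N(z;V)\le N(z;V')$.*
2. *$|N(z;V_0+H)-N_\infty(z;H)|\le\epsilon$ for all $z$ and all continuous $H$ with $|H|\le1$.*

*Then every continuous $V$ with $N(\cdot\,;V)=0$ satisfies $\min\{1,\operatorname{osc}(V-V_0)\}\le A^2\epsilon/\theta$.*

*Proof.* Normalise $H=V-V_0$ to have minimum $0$ at $z_0$ and maximum $b$ at $z_1$. Then

$$0=N(z_0;V)\le N\big(z_0;V_0+\min(H,1)\big)\le\epsilon-2\theta A^{-2}\int\min(H,1)\,dz.$$

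Comparing $V-b$ with $V_0-\min(b-H,1)$ at $z_1$ gives the same bound for $\int\min(b-H,1)\,dz$. Add the two bounds and use $\min(H,1)+\min(b-H,1)\ge\min(b,1)$. ∎

We also use the following fact (Rockafellar, 1970, Theorem 25.7). If differentiable concave functions on $\mathbb R$ converge pointwise to a finite differentiable function, then their derivatives converge locally uniformly.

**Proof of Theorem 2.** Up to a positive factor, the flux (2) is $p(z)K(z,z')\,g(V(z)-V(z'))/g(0)$, where

$$K(z,z')=e^{-|z-z'|^2/4t},\qquad g(u)=G_k(u-\log w).$$

By assumption, $K$ and the normalised density $p$ are bounded above and below uniformly in $k$. Since $g$ increases, condition 1 of Lemma 4 holds.

The function $G_k$ is log-concave, being the convolution of the logistic function with the log-concave density of $\nu_k$. Stirling's formula and Laplace's method give

$$\frac1k\log G_k(kv)\to\sup_{s>0}\big[1+\log s-(s-v)_+\big]=\begin{cases}v,&v\le1,\\1+\log v,&v\ge1.\end{cases}$$

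The limit has derivative $1/\max(1,v)$. Hence $(\log g)'\to\theta:=1/\max(1,\kappa)$, and so $g(u)/g(0)\to e^{\theta u}$, locally uniformly. Lemma 4 applies with $\epsilon\to0$ and gives $\beta=1/(2\theta)$.

Finally, $b-b^2\le b/(1+b)\le b$ for $b\ge0$, and $\int e^{-js}\nu_k(ds)=j^{-k}$. Therefore

$$e^v(1-2^{-k}e^v)\le G_k(v)\le e^v.$$

For fixed $w$ we may thus take $\theta=1$ and $\epsilon=O(2^{-k})$. ∎

**Proof of Theorem 3.** Write $x=(z,n)$ and $x_j=(z_j,n_j)$, and put $D_j=(|n|^2-|n_j|^2)/(2\tau^2)$. The $D_j$ are independent of the torus variables. With $K$ the wrapped kernel $\gamma_{2t}$, define

$$\Phi_V(z,z')=p(z)K(z,z')\,\mathbb E\Big[a\Big(V(z),\,V(z')-D_1,\,\sum_{j\ge2}e^{D_j-V(z_j)}\Big)\,\Big|\,z,\ z_1=z'\Big].$$

If $N$ is its net flux, the first variation of the loss in direction $\delta$ is $M\int\delta N\,dz$. The loss is convex in $V$, so its minimisers are exactly the solutions of $N=0$.

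For each $k$, a solution exists by the proof of Lemma 2. Property (i) holds as before. Property (ii) follows from $a(u,u',S)\le Ce^{c(u-u')}$ and $\mathbb Ee^{cD_1}<\infty$ for small $c>0$. For (iii), the weight is at least $e^{D_1-B}/(w+\sum_je^{D_j})$ when $\min V=0$.

Condition 1 of Lemma 4 also holds. Raising $V$ away from $z$ raises $\mathrm{In}(z)$ by the monotonicity of $a$. It lowers

$$\mathrm{Out}(z)=\frac{p(z)}M\,\mathbb E\Big[\frac{T}{we^{-V(z)}+T}\,\Big|\,z\Big],\qquad T=\sum_je^{D_j-V(z_j)}.$$

For condition 2, first omit the samples $j\ge2$ and set $g(u)=\mathbb E\,[1/(1+we^{-u-D_1})]$. Diagonalising the quadratic form in each coordinate writes $D_1$ as a difference of two independent scaled $\chi^2_k$ variables. For $k\ge2$ its density is log-concave, and hence so is $g$. A Gaussian integral gives $\mathbb Ee^{\vartheta D_1}=e^{k\Lambda(\vartheta)}$, where

$$\Lambda(\vartheta)=-\frac12\log\Big(1+\frac{2t\vartheta}{\tau^2}\Big(1-\frac{\vartheta\sigma^2}{\tau^2}\Big)\Big),$$

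with $\Lambda=+\infty$ where the argument of the logarithm is not positive.

The theorems of Cramér and Varadhan (Dembo and Zeitouni, 1998, Theorems 2.2.3 and 4.3.1) give $k^{-1}\log\mathbb Ee^{kF(D_1/k)}\to\sup(F-\Lambda^*)$ for continuous $F$ bounded above, where $\Lambda^*$ is the Legendre transform. Since $g(u)$ is within constant factors of $\mathbb E\min(1,e^{u+D_1})$,

$$\frac1k\log g(kv)\to\sup_b\big[\min(0,v+b)-\Lambda^*(b)\big]=\min_{0\le\vartheta\le1}\big[\vartheta v+\Lambda(\vartheta)\big].$$

The equality is the minimax theorem. As $\Lambda$ is strictly convex, the minimiser is unique and the limit is differentiable in $v$. Its derivative at $0$ is $\theta=\min\{1,\tau^2/(2\sigma^2)\}$. Thus $g(u)/g(0)\to e^{\theta u}$ locally uniformly, and $g(0)=e^{k\Lambda(\theta)+o(k)}$.

Now restore the other samples. For $V$ in a bounded set, they change the weight by at most

$$C\min(1,e^{D_1})\sum_{j\ge2}\min(1,e^{D_j})\le C\sum_{j\ge2}e^{\theta(D_1+D_j)/2}.$$

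The Cauchy–Schwarz inequality is strict in each of the $k$ independent coordinates. Each summand therefore has mean $e^{k(\Lambda(\theta)-c)}$ for a fixed $c>0$. Since $\log M=o(k)$, the total change is $o(g(0))$. Lemma 4 applies to $N/g(0)$ with $\epsilon\to0$, and $\beta=1/(2\theta)$. ∎

### A.5 Proof of Theorem 4

Let $r_i=\operatorname{dist}(\cdot,\mathcal M_i)$. Statements (4) and (5) hold for $\mathcal M=\mathcal M_1\cup\mathcal M_2$. First let $M<\infty$. Normalise $\min_{\mathcal M_1}U=0$ and put $\Delta=\max(0,-\min_{\mathcal M_2}U)$, so that $\Delta\le L\operatorname{diam}\mathcal M$. By (4),

$$U\ge\min(Lr_1,\ Lr_2-\Delta).\tag{7}$$

In particular, $U\ge L$ outside a fixed ball. Given any $y$, all of $x_2,\dots,x_M$ fall outside that ball with probability at least $c$. Therefore

$$\mathbb E[a_1\mid x,y,x_1]\ge c\quad\text{whenever }U(x_1)\le\min(U(x),L).\tag{8}$$

In the other direction, $a_1\le\min(1,e^{U(x)-U(x_1)}/w)$.

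*Step 1: the depth of the second canyon.* Suppose $\Delta\ge2$, and take $\delta=(1-\Delta+L\min(r_1,r_2)-U)_+$ in (5). It vanishes on $\mathcal M_1$, and $I=\int_{\mathcal M_2}\delta\,dz>0$. By (7), the left side of (5) is at most $CI(L^{-k_2}+e^{-\Delta}L^{-k_1})$.

On the right side, keep only $x\in\mathcal M_1$ and those $x_1$ with $Lr_2(x_1)\le c_0\Delta$ and $\delta(\pi x_1)>0$. Here $c_0\le1/2$ is small enough for Lemma 1(2) to apply. On this event $\delta(x_1)\ge\delta(\pi x_1)$ and $U(x_1)\le0$. By (8), the right side is at least $cI(\Delta/L)^{k_2}$. Hence

$$\Delta^{k_2}\le C\big(1+e^{-\Delta}L^{k_2-k_1}\big).$$

Treating the cases $\Delta\le\frac12\log L$ and $\Delta>\frac12\log L$ separately, we obtain for large $L$

$$e^\Delta\le CL^{k_2-k_1}(\log L)^{-k_2}.\tag{9}$$

This also holds if $\Delta<2$.

*Step 2: the mass of the first canyon.* Take $\delta=(\min(1+Lr_1,Lr_2-\Delta)-U)_+$. It vanishes on $\mathcal M_2$. By (9), it equals $(1+Lr_1-U)_+$ near $\mathcal M_1$, so $I=\int_{\mathcal M_1}\delta\,dz>0$. The left side of (5) is at most

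$$CI\int\min(1,e^{-U})\,dx\le CI\big(L^{-k_1}+(1+\Delta)^{k_2}L^{-k_2}\big)\le CIL^{-k_1}.$$

Fix $B\ge1$. On the right side, keep only $U(x)\ge B+1$, $Lr_1(x_1)\le B$ and $\delta(\pi x_1)>0$. For large $L$, (8) gives the lower bound $cI(B/L)^{k_1}\,\mathbb P(U(x)\ge B+1)$, with $c$ independent of $B$. Thus $\mathbb P(U(x)\ge B+1)\le CB^{-k_1}$.

Choose $B$ so that this is less than half the weight of $\mathcal M_1$. Then $U\le B+1$ on a subset of $\mathcal M_1$ of volume at least $c$. The Lipschitz bound gives $\int e^{-U}dx\ge cL^{-k_1}$. By (7) and (9),

$$P_L\{r_2\le r_1\}\le CL^{k_1}\big(e^\Delta L^{-k_2}+e^{-cL}\big)\le C(\log L)^{-k_2}.$$

*Step 3: exact ED.* Let $p_i$ be the density of $p_{\rm data}$ on $\mathcal M_i$, including its mixture weight. Let $\varepsilon^{(i)}_L$ be the value of $\varepsilon_L$ in codimension $k_i$, and put

$$W=\min_{i=1,2}\big[(-\log p_i)^L+\log\varepsilon_L^{(i)}\big].$$

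The shifts are $O(\log L)$, whereas each term is at least $cL$ near the other manifold. So the $i$-th term attains the minimum near $\mathcal M_i$, we have $W=(W|_{\mathcal M})^L$, and $e^{-W}dx\to p_{\rm data}$ by Lemma 1. Lemma 3 remains valid, since it needs the upper bound in (6) only on $\{s\le R\}$. The argument for $\lambda=\infty$ in Section A.3 now applies, with $e^{-U}$ in place of $\varepsilon_L^{-1}e^{-U}$ and without the term $C/M$. ∎

### A.6 Proof of Theorem 5

For a pairwise loss, the flux is $p(z)\gamma_{2t}(z-z')\,g_k(V(z)-V(z'))$, where

$$g_k(u)=\int f'(u-s)\,\nu_k(ds)=\int_{-\infty}^u\frac{(u-v)^{k-1}}{(k-1)!}f'(v)\,dv.$$

In particular, $g_{k+1}'=g_k$. By Sections A.2 and A.3, $P_L\to p_{\rm data}$ exactly when $-\log p$ is balanced. If

$$g_k(u)=e^u\,g_k(-u)\qquad\text{for all }u,\tag{10}$$

then the flux of $-\log p$ is symmetric, and hence balanced. Conversely, for two points in $\mathbb R^k$ with weights in ratio $e^u$, balance is exactly (10) at $u$. Consistency in codimension $k$ is therefore equivalent to (10).

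For $f(u)=e^{u/2}$ we have $g_k(u)=2^{k-1}e^{u/2}$, so (10) holds for every $k$.

Now suppose that (10) holds for $k$ and $k+1$. Then $b(u)=e^{-u/2}g_{k+1}(u)$ is even, and so is $e^{-u/2}g_k(u)=b(u)/2+b'(u)$. Thus $b'$ is both even and odd, and $b$ is constant. Differentiating $g_{k+1}(u)=b\,e^{u/2}$ a total of $k+1$ times shows that $f'$ is a positive multiple of $e^{u/2}$. ∎
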